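# Advertising in a weakly coupled duopoly with strategic complements under general demand and cost functions: Existence and indeterminacy of the feedback solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the advertising game of Hattori and Tanaka has a feedback solution when demand and costs are general smooth functions. We consider two symmetric firms with bounded advertising budgets, each of which, taken alone, makes interior choices and satisfies a global saddle-point condition. Suppose that their interaction is sufficiently weak, and that their advertising stocks are strategic complements with an externality of constant sign. Then feedback solutions of any prescribed finite smoothness exist on the whole state space, and their globally stable steady states fill a small open set. Weak interaction is not needed near a stable, interior, symmetric linear solution of the linear and quadratic model whose spillover rate exceeds an explicit threshold.

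**Keywords:** duopoly; advertising; differential game; feedback solution; strategic complements

**JEL Classification No.:** C73, D43, L13.

## 1 Introduction

This paper studies the existence of a feedback solution in a differential game of advertising. Hattori and Tanaka (2019) extend the linear and quadratic model of Cellini and Lambertini (2003) to general demand and cost functions. They take twice differentiable value functions as given and derive one equation for the feedback steady state. We ask whether such value functions exist, and whether the game determines their steady state.

With one state variable the Hamilton–Jacobi–Bellman (HJB) equations are ordinary differential equations. Existence and multiplicity are then studied by Tsutsui and Mino (1990), Bressan and Priuli (2006), Rowat (2007) and Jaakkola and Wagener (2026). The closest work is Bressan and Nguyen (2018), who prove that feedback solutions of one-state linear-quadratic games survive nonlinear perturbations. With one stock per firm, Reynolds (1987) and Jun and Vives (2004) obtain existence for linear-quadratic specifications. Outside that class the finite-horizon equations are typically ill posed (Bressan and Shen, 2004), and the iteration of best replies can be unstable (Bressan and Wang, 2012).

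We know of no earlier theorem giving smooth feedback solutions on the whole state space of this deterministic game for general smooth data. The difficulty is that the HJB system is hyperbolic near the steady state and elliptic in other parts of the state space, however weak the interaction is. We show that strategic complementarity supplies the sign needed for an estimate across the change of type.

Section 2 gives the model and the two assumptions used under weak interaction. Section 3 constructs an approximate solution, and Section 4 proves the estimate. Section 5 shows that exact solutions exist and that their steady states fill an open set. It also treats the linear and quadratic example with large spillover, without weak interaction. Section 6 considers no spillover, outputs that are strategic complements, and a cross-price term independent of market size. There the steady states we construct lie strictly below the memoryless closed-loop one, so the equivalence asserted in Proposition 2 of Hattori and Tanaka (2019) fails.

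Several tools are borrowed. Ledvina and Sircar (2011) expand a dynamic duopoly in the degree of substitutability. Multipliers for equations of mixed type go back to Friedrichs (1958) and Morawetz (1958), and we combine one with a Carleman weight. Replacing Nash–Moser iteration by paraproducts and a fixed point theorem is an idea of Hörmander (1990).

## 2 The model

There are two firms, and $j$ denotes the rival of Firm $i$. Firm $i$ chooses an output $q_i\in[0,\bar q]$ and an advertising investment $k_i\in[0,\bar k]$ to maximize
$$\int_0^\infty e^{-\rho t}\,[\,p(A_i,q_i,q_j)q_i-c(q_i)-\gamma(k_i)\,]\,dt .$$
Its market size follows
$$\dot A_i=\Gamma(k_i)+\beta\Gamma(k_j)-\delta A_i .$$
Here $\rho,\delta>0$, and $\beta\in[0,1)$ is the spillover rate. All functions are $C^\infty$ near their domains, with $\Gamma'>0$, $\Gamma''\le0$, $\gamma'\ge0$ and $\gamma''>0$.

Put $u_i=\Gamma(k_i)\in[\underline u,\bar u]$ and $\tilde\gamma=\gamma\circ\Gamma^{-1}$, so that $\tilde\gamma''>0$. Define the advertising stocks $S_i$ by $A_i=S_i+\beta S_j$. Then $\dot S_i=u_i-\delta S_i$. The state space is
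$$\Sigma=I\times I,\qquad I=[\underline u/\delta,\ \bar u/\delta].$$
No choice of controls leads out of $\Sigma$.

Outputs do not move the state, so the firms play the static Cournot equilibrium. Denote its profits by $\pi_i(S)$. Let $H$ be the Legendre transform of $\tilde\gamma$, so that $H'=(\tilde\gamma')^{-1}$. With interior advertising the HJB equations are $F(V)=0$, where
$$F_i(V)=\rho V_i-\pi_i-H(\partial_iV_i)+\delta S_i\partial_iV_i-b_j\partial_jV_i,\qquad b_i=H'(\partial_iV_i)-\delta S_i. \tag{1}$$

A *feedback solution* is a $C^2$ solution on all of $\Sigma$ with $\underline u<H'(\partial_iV_i)<\bar u$. Its strategies are $u_i=H'(\partial_iV_i)$ and the Cournot outputs, and its drift is $b=(b_1,b_2)$. Integrating the derivative of $e^{-\rho t}V_i$ shows that no measurable deviation earns more than $V_i$, from any initial state. Thus it is a Markov perfect equilibrium.

Except in the linear and quadratic example, a parameter $\varepsilon>0$ measures the interaction:
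$$p=p^0(A_i,q_i)+\varepsilon p^1(A_i,q_i,q_j),\qquad \beta=\varepsilon\beta_0,\quad \beta_0\ge0 .$$

**Assumption 1.** For $A\in I$, the function $p^0(A,q)q-c(q)$ has a negative second derivative in $q$ and an interior maximizer $q^0(A)$. Its maximum $\pi^0(A)$ satisfies, for all $A\in I$ and $u\in[\underline u,\bar u]$,
$$\tilde\gamma'(\underline u)<\frac{\pi^{0\prime}(A)}{\rho+\delta}<\tilde\gamma'(\bar u),\qquad \pi^{0\prime\prime}(A)<\delta(\rho+\delta)\tilde\gamma''(u).$$

The last inequality is a global form of the saddle-point condition of Hattori and Tanaka. For small $\varepsilon$ the Cournot equilibrium is unique and smooth in $(S,\varepsilon)$. The envelope theorem gives $\pi_i=\pi^0(S_i)+\varepsilon g(S_i,S_j)+O(\varepsilon^2)$, where
$$g(S_1,S_2)=q^0(S_1)\,p^1\big(S_1,q^0(S_1),q^0(S_2)\big)+\beta_0\,\pi^{0\prime}(S_1)S_2 .$$

**Assumption 2.** On $\Sigma$, $\partial_2g\ne0$ and $\partial_1\partial_2g>0$.

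This holds in each of the following cases.

**(a)** There is no spillover, $q^{0\prime}>0$, and $p^1$ does not depend on $A_i$. On the range of $q^0$ the goods are substitutes and the outputs are strategic complements:
$$\frac{\partial p^1}{\partial q_j}<0,\qquad \frac{\partial p^1}{\partial q_j}+q_i\frac{\partial^2p^1}{\partial q_i\partial q_j}>0 .$$
An example is $p^1=e^{-q_i-q_j}$ with $q^0>1$.

**(b)** We have $\pi^{0\prime\prime}>0$, as happens whenever $A_i$ is the intercept of $p^0$, and $\beta_0$ is large enough for the given $p^1$.

## 3 Advertising in a dynamic duopoly: Approximate feedback solution

At $\varepsilon=0$ each firm is a monopolist, with state and costate equations
$$\dot A=H'(\lambda)-\delta A,\qquad \dot\lambda=(\rho+\delta)\lambda-\pi^{0\prime}(A).$$
By Assumption 1 they have one rest point in $I\times[\tilde\gamma'(\underline u),\tilde\gamma'(\bar u)]$, and it is an interior saddle. Denote its first coordinate by $A^0$ and its negative eigenvalue by $-\mu$.

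The slope $\varsigma=d\lambda/dA$ of a trajectory satisfies
$$\dot\varsigma=(\rho+2\delta)\varsigma-\pi^{0\prime\prime}-H''\varsigma^2 .$$
Choose $\theta>0$ with $\max\pi^{0\prime\prime}/(\rho+\delta)<\theta<\delta\min\tilde\gamma''$. The right-hand side is positive at $\varsigma=\theta$ and negative for very negative $\varsigma$. At the saddle its smaller root is the stable slope.

Follow the stable manifold backward in time. Its slope stays bounded and below $\theta$, so it is a graph $\lambda(A)$ on which $d\dot A/dA=H''\varsigma-\delta<0$. By the first inequalities of Assumption 1 it cannot reach the top or the bottom of the rectangle. It therefore extends beyond both ends of $I$. The function $V^0=(\pi^0+H(\lambda)-\delta A\lambda)/\rho$ has derivative $\lambda(A)$. This proves the following.

**Lemma 1.** *Under Assumption 1 the monopoly HJB equation has a smooth solution $V^0$ near $I$, with interior advertising. Its drift $b^0$ satisfies $b^{0\prime}<0$, $b^0(A^0)=0$ and $b^{0\prime}(A^0)=-\mu$.*

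Let
$$\phi(A)=(A-A^0)\exp\int_{A^0}^A\Big(-\frac{\mu}{b^0(a)}-\frac1{a-A^0}\Big)da .$$
This function is smooth, with $\phi'>0$ and $\phi'b^0=-\mu\phi$. We use the coordinates $x_i=\phi(S_i)$.

The linearization of $F$ at a pair $V$ is
$$(Lw)_i=\rho w_i-b\cdot\nabla w_i-r_i\partial_jw_j,\qquad r_i=H''(\partial_jV_j)\,\partial_jV_i. \tag{2}$$
It keeps this form in the coordinates $x$, with $b_i$ and $r_i$ multiplied by $\phi'(S_i)$ and $\phi'(S_j)$ respectively. We keep the same letters.

At $\varepsilon=0$ and $V_i=V^0(S_i)$, the operator $L$ equals $T=\rho+\mu\,x\cdot\nabla$. On a square containing the origin,
$$T^{-1}f(x)=\int_0^\infty e^{-\rho t}f(e^{-\mu t}x)\,dt. \tag{3}$$
This inverse is bounded on every $C^l$. It is also bounded on the Sobolev space $H^l$ for integers $l\ge2$. Indeed, in two dimensions the dilation does not increase the $L^2$ norms of derivatives of positive order, and $H^2\subset L^\infty$.

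Fix $N\ge2$ and set
$$V^N_i=V^0(S_i)+\sum_{l=1}^{N-1}\varepsilon^lU^l_i .$$
The coefficient of $\varepsilon^l$ in $F(V^N)$ is $TU^l$ plus a smooth expression in the earlier terms. Solving successively by (3), we obtain a symmetric pair with $F(V^N)=O(\varepsilon^N)$ in every $C^l$.

In particular $U^1_1=T^{-1}g$. Since $\partial_lT=(T+\mu)\partial_l$,
$$\partial_2U^1_1=(T+\mu)^{-1}\partial_2g,\qquad \partial_1\partial_2U^1_1=(T+2\mu)^{-1}\partial_1\partial_2g. \tag{4}$$
These inverses preserve strict signs, as does our change of coordinates.

The drift of $V^N$ has a zero on the diagonal that depends smoothly on $\varepsilon$. Translate $x$ by $O(\varepsilon)$ to put this zero at the origin, and continue to write $T=\rho+\mu x\cdot\nabla$. Choose fixed open squares $\Omega\Subset\Omega'$ slightly larger than $\Sigma$. By (4) and Assumption 2, on $\overline{\Omega'}$,
$$b=-\mu x+\varepsilon b^1,\quad b^1(0)=0,\quad r_i=\varepsilon m_i,\quad m_1m_2>0,\quad \partial_jb^1_i>0\ \ (j\neq i). \tag{5}$$
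The functions $b^1,m_i$ are smooth in $(x,\varepsilon)$. Their values at $\varepsilon=0$ also satisfy (5) and do not depend on $N$. We write $L=T-\varepsilon G$, where $G$ is of first order.

## 4 Advertising in a dynamic duopoly: The linearized equations

Place $\overline{\Omega'}$ in a flat torus and extend the coefficients smoothly. Let $\|\cdot\|_l$ be the $H^l$ norm on the torus, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Put $X=b\cdot\nabla$. The adjoint of $L$, and the adjugate of the principal part of that adjoint, are
$$(L^*v)_i=\rho v_i+\operatorname{div}(bv_i)+\partial_i(r_jv_j),\qquad (\tilde Lh)_i=Xh_i-r_j\partial_ih_j .$$
Thus $P=\tilde LL^*$ has the scalar principal part $X^2-r_1r_2\partial_1\partial_2$.

We look for an inequality
$$\|v\|_{-s}^2\le K\big(\langle Pv,Qv\rangle+\|L^*v\|_{-s-1}^2\big),\qquad v\in C_c^\infty(\Omega;\mathbb R^2). \tag{6}$$
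Here $Q$ is to be a real scalar pseudodifferential operator of order $-2s-1$, with $Q+Q^*$ of order $-2s-2$.

Put $n=s+1$, $h=L^*v$ and
$$\mathcal E^2=\|v\|_{-n}^2+\|Xv\|_{-n}^2+\varepsilon^3\|v\|_{1-n}^2,\qquad \mathcal D=\|h\|_{-n}+\varepsilon^{1/2}\mathcal E .$$
Constants $C$ in the four steps below are independent of $n$, while constants $C_n$ may depend on it. We choose $n$ first and $\varepsilon$ afterwards.

*Step 1: low frequencies.* Duality and the boundedness of (3) on $H^{n+1}(\Omega)$ give $\|v\|_{-n-1}\le C_n\|T^*v\|_{-n-1}$. Since $T^*v=h+\varepsilon G^*v$, this and the formula for $L^*$ give
$$\|v\|_{-n-1}+\|Xv\|_{-n-1}\le C_n\big(\|h\|_{-n-1}+\varepsilon\|v\|_{-n}\big)\le C_n\mathcal D. \tag{7}$$

*Step 2: the lower order terms of $P$.* Let $\omega=\sqrt{m_1m_2}$. We claim that
$$Pv=X^2v-\varepsilon^2\omega^2\partial_1\partial_2v+M_1Xv+M_2v+M_3h+\varepsilon^2M_4\nabla v, \tag{8}$$
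with matrices $M_l$ smooth in $(x,\varepsilon)$. In $(Pv)_i$ the terms containing $v_i$ visibly have this form. The terms containing derivatives of $v_j$ are
$$\Big(\frac{Xm_j}{m_j}-\partial_ib_i-\rho-\operatorname{div}b\Big)r_j\partial_iv_j-r_j(\partial_ib_j)\partial_jv_j+(\partial_ir_j)Xv_j .$$
Now $r_j\partial_ib_j=\varepsilon^2m_j\partial_ib_j^1$, and $r_j\partial_iv_j$ equals $h_i-Xv_i$ up to undifferentiated terms. This proves (8).

*Step 3: conjugation.* Let $\omega_0$ be $\omega$ at $\varepsilon=0$, and put
$$\vartheta=\frac{\mu}{\omega_0(0)},\qquad \varphi(x)=\int_0^1\Big(1-\frac{\omega_0(tx)}{\omega_0(0)}\Big)\frac{dt}t .$$
Then $\varphi$ is smooth and $\mu+X\varphi=\vartheta\omega+O(\varepsilon)$. Take $\chi\in C_c^\infty(\Omega')$ equal to one near $\overline\Omega$, and define
$$\Lambda=(1-\partial_1^2-\partial_2^2)^{1/2},\qquad W=\chi e^{-n\varphi}\Lambda^{-n},\qquad z=Wv .$$

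Call an operator *negligible* if it equals $\varepsilon R_0+R_1$, where $R_0$ and $R_1$ have orders $-n$ and $-n-1$, uniformly in $\varepsilon$. By (7), such an operator maps $v$ and $Xv$ to functions of $L^2$ norm at most $C_n\mathcal D$. Its commutator with $X$ is again negligible.

On $\Omega'$ the principal symbol of $[\Lambda^{-n},X]$ is $n(\mu+O(\varepsilon))|\xi|^{-n}$. Hence, on functions supported in $\Omega$, the operators
$$WX-(X+n\vartheta\omega)W\qquad\text{and}\qquad [W,M_l]$$
are negligible. Also $[W,\omega^2\partial_1\partial_2]$ has order $1-n$, and $\varepsilon^2\|v\|_{1-n}\le\mathcal D$. Applying $W$ to (8) therefore gives
$$\|WPv-P_nz\|\le C(\|Xz\|+n\|z\|)+C_n\mathcal D, \tag{9}$$
where
$$P_nz=X^2z+2n\vartheta\omega Xz+n^2\vartheta^2\omega^2z-\varepsilon^2\omega^2\partial_1\partial_2z .$$

*Step 4: the multiplier.* Integration by parts gives
$$\begin{aligned}\langle P_nz,\omega^{-2}Xz\rangle={}&\int\Big(\frac{2n\vartheta}{\omega}-\frac12\operatorname{div}\frac b{\omega^2}\Big)|Xz|^2-\frac{n^2\vartheta^2}2\int(\operatorname{div}b)\,|z|^2\\&+\frac{\varepsilon^2}2\int\big(\partial_2b_1\,|\partial_1z|^2+\partial_1b_2\,|\partial_2z|^2\big).\end{aligned} \tag{10}$$
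Complementarity enters here. By (5) we have $\partial_jb_i\ge\varepsilon/C$ and $\operatorname{div}b\le-\mu$. So for large $n$ the right-hand side is at least
$$C^{-1}\big(n\|Xz\|^2+n^2\|z\|^2+\varepsilon^3\|\nabla z\|^2\big).$$
For large $n$ this absorbs the error $C(\|Xz\|+n\|z\|)\|Xz\|$ coming from (9). Thus
$$\langle WPv,\omega^{-2}Xz\rangle\ge C^{-1}\big(\|Xz\|^2+\|z\|^2+\varepsilon^3\|\nabla z\|^2\big)-C_n\mathcal D^2 .$$

Since $W$ is elliptic near $\overline\Omega$, (7) and Step 3 give
$$\mathcal E^2\le C_n\big(\|Xz\|^2+\|z\|^2+\varepsilon^3\|\nabla z\|^2+\mathcal D^2\big).$$
Finally, $\mathcal D^2\le2\|h\|_{-n}^2+2\varepsilon\mathcal E^2$, and the last term is absorbed when $\varepsilon$ is small. Taking $Q$ to be a positive constant times $W^*\omega^{-2}XW$, we have proved the following.

**Lemma 2.** *Under Assumptions 1 and 2 there is $s_0$, independent of $N$, with the following property. For each integer $s\ge s_0$ and all small $\varepsilon$, (6) holds with $K=O(\varepsilon^{-3})$. The symbols of $Q$ and $Q+Q^*$ are bounded uniformly in $\varepsilon$.*

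To move the steady state we also need approximate solutions of $Ly=0$ that change advertising at the origin. Write
$$\ell_ay=(\partial_1y_1(a),\ \partial_2y_2(a)).$$
The next lemma is proved in the Appendix.

**Lemma 3.** *Under Assumptions 1 and 2, for each integer $s\ge4$ and all small $\varepsilon$ there are real $y^1,y^2$ such that*
$$\ell_0y^1=(1,0),\quad \ell_0y^2=(0,1),\quad \|y^l\|_{s+1}=O(\varepsilon^{-s}),\quad \|Ly^l\|_{H^s(\Omega)}=O(\varepsilon^4).$$

## 5 Advertising in a dynamic duopoly: Exact feedback solution

Inequality (6) gains no derivative, whereas the nonlinear terms of (1) lose one. We handle this with the paraproduct $\Pi_e$, for which we use the following facts (Bony, 1981; Métivier, 2008, Chapters 5 and 6).

1. $\Pi_e$ is bounded on every $H^l$, with norm at most $C\|e\|_\infty$.
2. Let $e,e'$ be Lipschitz and let $f$ be smooth. Then $\Pi_e^*-\Pi_e$, $f\Pi_e-\Pi_{fe}$ and $\Pi_e\Pi_{e'}-\Pi_{ee'}$ have order $-1$. The commutator of $\Pi_e$ with a classical scalar pseudodifferential operator of order $l$ has order $l-1$. The norms are at most $C\|e\|_{W^{1,\infty}}$, multiplied by $\|e'\|_{W^{1,\infty}}$ when $e'$ occurs.
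3. Let $s\ge4$. If $\mathcal N(x,\cdot)$ ranges over a bounded set of smooth functions and $U$ over a bounded set of $H^{s-1}$, then $\mathcal N(x,U)-\Pi_{\partial_U\mathcal N(x,U)}U$ stays bounded in $H^s$.

The next lemma does not use weak interaction.

**Lemma 4.** *Let $V$ be a smooth pair on $\overline\Omega$, with interior advertising and with drift vanishing at $0\in\Omega$. Let $s\ge4$ and $K,M\ge1$. Suppose that (6) holds, and that $y^1,y^2$ satisfy*
$$\ell_0y^1=(1,0),\quad \ell_0y^2=(0,1),\quad \|y^l\|_{s+1}\le M,\quad \|Ly^l\|_{H^s(\Omega)}\le\eta/K .$$
*If $\|F(V)\|_{H^s(\Omega)}+|a|\le\eta(KM)^{-2}$, then there is $w$ such that $F(V+w)=0$ in $\Omega$, the drift of $V+w$ vanishes at $a$, and*
$$\|w\|_s\le CKM\big(\|F(V)\|_{H^s(\Omega)}+|a|\big).$$
*The constants $\eta,C>0$ depend only on $s$, $\Omega$, $H$, and bounds for $V$, the coordinates, and the symbols of $Q$ and $Q+Q^*$.*

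*Proof.* Write $F(V+w)=F(V)+Lw-\mathcal N(x,\nabla w)$. The function $\mathcal N$ vanishes to second order at $\nabla w=0$, and we extend it to the torus by a cutoff. Let $E_l$ be its matrix of derivatives with respect to $\partial_lw$. For small $\|w\|_s$,
$$\mathcal N(x,\nabla w)=\sum_l\Pi_{E_l}\partial_lw+R(w),\qquad \|E_l\|_{W^{1,\infty}}\le C\|w\|_s,\quad \|R(w)\|_s\le C\|w\|_s^2 .$$
The last bound is fact 3 applied to $t^{-2}\mathcal N(x,t\,\cdot)$ and $\nabla w/t$, with $t=\|w\|_s$.

Put $L_w=L-\sum_l\Pi_{E_l}\partial_l$. By (1), the drift vanishes at $a$ exactly when $\ell_aw$ equals a certain vector $t_a$, and $|t_a|\le C|a|$. We must therefore solve
$$L_ww=R(w)-F(V)\ \text{ in }\Omega,\qquad \ell_aw=t_a. \tag{11}$$

*The estimate for $L_w$.* Let $\tilde L_w=\tilde L+\sum_l\Pi_{\operatorname{adj}E_l^{\mathsf T}}\partial_l$. The adjugate is linear on $2\times2$ matrices, and a matrix times its adjugate is scalar. By fact 2,
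$$\tilde L_wL_w^*=P+Z+Z',\qquad Z=\sum_{l,l'}\partial_l\Pi_{e_{ll'}}\partial_{l'} .$$
Here $e_{ll'}=e_{l'l}$ are real scalar functions of Lipschitz norm $O(\|w\|_s)$, and $Z'$ has order one and norm $O(\|w\|_s)$. The operator
$$Q^*Z+Z^*Q=(Q^*+Q)Z+[Z,Q]+(Z^*-Z)Q$$
has order $-2s$ and norm $O(\|w\|_s)$. Hence $|\langle(Z+Z')v,Qv\rangle|\le C\|w\|_s\|v\|_{-s}^2$.

We also have
$$\|(L_w^*-L^*)v\|_{-s-1}\le C\|w\|_s\|v\|_{-s},\qquad |\langle\tilde L_wL_w^*v,Qv\rangle|\le C\|L_w^*v\|_{-s}\|v\|_{-s}.$$
When $K\|w\|_s$ is small, (6) therefore implies
$$\|v\|_{-s}\le CK\|L_w^*v\|_{-s}.$$
By the Hahn–Banach theorem, for every $f\in H^s(\Omega)$ the equation $L_wy=f$ in $\Omega$ has a solution with $\|y\|_s\le CK\|f\|_{H^s(\Omega)}$.

*The condition at $a$.* Since $M|a|$ is small, $\ell_ay^1$ and $\ell_ay^2$ are close to the standard basis. We can achieve $\ell_ay=t$ by adding a combination of $y^1,y^2$ with coefficients $O(K\|f\|_{H^s(\Omega)}+|t|)$. This creates an error in the equation of size at most
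$$C\big(K\|f\|_{H^s(\Omega)}+|t|\big)\big(\eta/K+M\|w\|_s\big)\le\tfrac12\big(\|f\|_{H^s(\Omega)}+|t|\big),$$
provided that $\eta$ and $KM\|w\|_s$ are small. Correct this error in the same way, now with $t=0$, and sum the resulting geometric series. We obtain
$$L_wy=f\ \text{ in }\Omega,\qquad \ell_ay=t,\qquad \|y\|_s\le C_1KM\big(\|f\|_{H^s(\Omega)}+|t|\big). \tag{12}$$

*The fixed point.* Let $\mathcal B$ be the closed ball in $H^s$ of radius $2C_1KM(\|F(V)\|_{H^s(\Omega)}+|t_a|)$. Its radius is at most $C\eta/(KM)$. To $w\in\mathcal B$ assign the set of $y\in\mathcal B$ with $L_wy=R(w)-F(V)$ in $\Omega$ and $\ell_ay=t_a$. This set is convex, and by (12) it is nonempty when $\eta$ is small.

The ball is compact in $H^{s-1}$. The graph is closed in that topology, because $H^{s-1}\subset C^1$ and fact 1 make both sides of the equation continuous into $L^2$. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which solves (11). ∎

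We can now prove the main result.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $d\ge2$ be an integer. There are $N\geq3$ and $\varepsilon_0>0$ such that, for each $0<\varepsilon<\varepsilon_0$, the square $\Sigma$ contains a disc of radius $\varepsilon^N$, centered on the diagonal, with the following property.*

*Every point of the disc is the steady state of a $C^d$ feedback solution on $\Sigma$, and every path of that solution converges to it. In these solutions each firm's advertising is strictly increasing in its rival's stock, and*
$$V_i=V^0(S_i)+\varepsilon U^1_i+O(\varepsilon^2)\quad\text{in }C^d(\Sigma).$$

*Proof.* Take $s\ge\max(s_0,d+2)$ and $N=2s+7$, and apply Lemma 4 to $V^N$. By Lemmas 2 and 3 we may take $K=C\varepsilon^{-3}$ and $M=C\varepsilon^{-s}$. Then $K\|Ly^l\|_{H^s(\Omega)}=O(\varepsilon)$. For $|a|=O(\varepsilon^N)$,
$$(KM)^2\big(\|F(V^N)\|_{H^s(\Omega)}+|a|\big)=O(\varepsilon).$$
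So the hypotheses hold for small $\varepsilon$. We obtain an exact solution $V^N+w$ with steady state $a$ and $\|w\|_{C^d}=O(\varepsilon^{s+4})$.

Advertising remains interior, and the inequalities $\partial_jb_i>0$ in (5) persist. In the coordinates $x$ the Jacobian of the drift differs from $-\mu$ times the identity by $O(\varepsilon)$. The flow is therefore a contraction of the convex invariant set $\Sigma$. ∎

### Linear and quadratic example

We now drop weak interaction. Let
$$p=A_i-Bq_i-Dq_j\quad(0<D\le B),\qquad c(q)=cq,\qquad \gamma(k)=\tfrac12k^2,\qquad \Gamma(k)=\Gamma_0+k .$$
With interior outputs, $\pi_i=\frac12(e_0+e_1S_i+e_2S_j)^2$ for a constant $e_0$, where
$$e_1=\frac{\sqrt{2B}\,(2B-\beta D)}{4B^2-D^2},\qquad e_2=\frac{\sqrt{2B}\,(2\beta B-D)}{4B^2-D^2}.$$
Thus $0<e_2<e_1$ when $D/(2B)<\beta<1$.

Call a symmetric feedback solution with quadratic value functions *regular* if its steady state is asymptotically stable and outputs are interior on $\Sigma$. For instance, suppose that $e_1^2<\delta(\rho+\delta)$ and $(1+\beta)\Gamma_0>\delta c$ at $\beta=D/(2B)$, and that $\bar k$ and then $\bar q$ are large. The firms decouple at that spillover rate, and the implicit function theorem gives a regular solution for nearby $\beta$. The next result does not require $\beta$ to be near this value.

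**Proposition 2.** *Let $D/(2B)<\beta<1$, and suppose that the example has a regular solution with steady state $S^*$. For each $d\ge2$ there are $s$ and $\eta_0>0$ with the following property. If smooth demand and production cost functions are within $\eta_0$ of the linear ones in $C^{s+2}$, then every point within $\eta_0$ of $S^*$ is the globally stable steady state of a $C^d$ feedback solution on $\Sigma$. This applies in particular to the linear and quadratic game itself.*

*Proof.* We verify the hypotheses of Lemma 4 at the regular solution, in the coordinates $x=S-S^*$.

*Signs.* Write
$$b_i=-\mu x_i+\kappa x_j,\qquad r_i=r^*+\kappa x_i+\nu x_j .$$
Stability means $|\kappa|<\mu$. Comparing coefficients in (1) gives
$$\kappa(\rho+2\mu-\nu)=e_1e_2,\qquad \nu(\rho+2\mu)=e_2^2+\kappa^2 .$$
Since $e_2^2<e_1e_2$, we get $(\kappa-\nu)(\rho+2\mu+\kappa)>0$. Hence $0<\nu<\kappa<\mu$.

Differentiating (1) gives $(\rho+\mu-X)r_i=\partial_j\pi_i>0$. Integration along paths shows that $r_i>0$ on $\Sigma$. Choose an open square $\Omega\supset\Sigma$ on whose closure $r_i>0$ and advertising is interior.

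*The characteristic set.* Put
$$\tau=b\cdot\xi,\quad \sigma=\tau^2-r_1r_2\xi_1\xi_2,\quad \Delta=r_1r_2-4b_1b_2,\quad \psi=\mu x_1x_2-\tfrac\kappa2|x|^2 .$$
The principal symbol of $P$ is $-\sigma$. Let $\mathcal C=\{x\in\overline\Omega,\ |\xi|=1,\ \sigma=0\}$. On $\mathcal C$,
$$(b_1\xi_1-b_2\xi_2)^2=\Delta\,\xi_1\xi_2 .$$
If $\tau\ne0$, then $\xi_1\xi_2>0$ and so $\Delta\ge0$. If $\tau=0$, then $\xi_1\xi_2=b_1b_2=0$ and so $\Delta>0$.

Write $\{\sigma,\cdot\}=\partial_\xi\sigma\cdot\partial_x-\partial_x\sigma\cdot\partial_\xi$. On $\mathcal C$ we have
$$\{\sigma,\psi\}=\tau\Delta,\qquad \{\sigma,\log|\xi|\}=\tau\lambda,\qquad \lambda=2\mu-4\kappa\xi_1\xi_2+\tau\,\xi\cdot\nabla\log(r_1r_2).$$
Where $\tau=0$ we also have $\{\sigma,\tau\}=-\kappa r_1r_2<0$.

We claim that $\lambda>0$ where $\Delta=0$. Put
$$x_\pm=\tfrac12(x_1\pm x_2),\quad \mu_\pm=\mu\mp\kappa,\quad \kappa_\pm=\kappa\pm\nu,\quad \bar r=r^*+\kappa_+x_+>0 .$$
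At such a point $\xi=t(b_2,b_1)$ for some $t\neq0$, and
$$\bar r^2=4\mu_+^2x_+^2-(4\mu_-^2-\kappa_-^2)x_-^2,$$
$$\lambda/t^2=\mu_+x_+(4\mu_+^2x_+-\kappa_+\bar r)+\mu_-(4\mu_-^2-\kappa_-^2)x_-^2 .$$
Since $0<\kappa_-<\mu_-$, the last term is nonnegative and $0<\bar r\le2\mu_+|x_+|$. If $x_+<0$, the first term is positive. If $x_+>0$, then $\kappa_+x_+<\bar r\le2\mu_+x_+$, so $\kappa_+\bar r<4\mu_+^2x_+$. This proves the claim. By compactness, $\lambda+\theta\Delta>0$ on $\mathcal C$ for a large constant $\theta$.

*The multiplier.* Let $Q$ be real and skew-adjoint, with principal symbol $\mathrm i\alpha$, where
$$\alpha=\tau\,(|\xi|e^{\theta\psi})^{-2s-2}.$$
The quadratic form $2\langle Pv,Qv\rangle$ has a Hermitian principal symbol bounded below by $-\{\sigma,\alpha\}-C_0|\alpha||\xi|$. The constant $C_0$ comes from the first order terms of $P$ and does not depend on $s$. On $\mathcal C$ this lower bound is a positive multiple of
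$$-\{\sigma,\tau\}-C_0|\tau|+(2s+2)\tau^2(\lambda+\theta\Delta).$$
It is positive near $\tau=0$, and therefore on all of $\mathcal C$ when $s$ is large.

Adding a large multiple of $\sigma^2|\xi|^{-2s-4}$ makes the symbol positive for all $x\in\overline\Omega$ and $\xi\ne0$. Gårding's inequality and $\|Pv\|_{-s-2}\le C\|L^*v\|_{-s-1}$ then give
$$C^{-1}\|v\|_{-s}^2\le\langle Pv,Qv\rangle+C\|L^*v\|_{-s-1}^2+C\|v\|_{-s-1}^2. \tag{13}$$

*Unique continuation.* Let $\delta_0$ be the Dirac mass at $0$. Suppose that a distribution $v$ supported in $\overline\Omega$ satisfies
$$L^*v=(t_1\partial_1\delta_0,\ t_2\partial_2\delta_0).$$
We show that $v=0$, and hence $t_1=t_2=0$.

The coefficients are analytic, and $\sigma>0$ at $\xi=(1,-1)$. By Holmgren's theorem, a solution of $L^*v=0$ that vanishes on one side of a noncharacteristic line also vanishes near that line. So neither the maximum nor the minimum of $x_1-x_2$ on the support of $v$ is attained away from $0$. Thus $v$ is a finite combination of derivatives of $\delta_0$.

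Since $b(0)=0$, the terms $\operatorname{div}(bv_i)$ do not raise the order of such a distribution. Since $r^*>0$, the terms $\partial_i(r_jv_j)$ raise it by one. Therefore $v=v_0\delta_0$ for a constant vector $v_0$. The coefficient of $\delta_0$ in $L^*v$ is then $\rho v_0$, so $v=0$.

*Conclusion.* The case $t_1=t_2=0$ and the compactness of $H^{-s}\subset H^{-s-1}$ give, for every $\eta'>0$,
$$\|v\|_{-s-1}\le\eta'\|v\|_{-s}+C_{\eta'}\|L^*v\|_{-s-1},\qquad v\in C_c^\infty(\Omega;\mathbb R^2).$$
Together with (13) this proves (6), after rescaling $Q$.

The general case and the Hahn–Banach theorem show that the pairs $(Ly|_\Omega,\ell_0y)$, with $y$ smooth, are dense in $H^s(\Omega;\mathbb R^2)\times\mathbb R^2$. This supplies $y^1,y^2$.

Finally, a small $C^{s+2}$ change in $p$ and $c$ makes a small $C^s(\Sigma)$ change in the Cournot profits, which we extend to $\Omega$. It changes $F(V)$ but not $L$. Lemma 4 now applies, with $s\ge d+2$. The Jacobian of the new drift is close to a negative definite matrix, which gives global stability. ∎

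## 6 Comparison with the memoryless closed-loop solution without spillover

Return to weak interaction and consider case (a), so that $S_i=A_i$. Let
$$\Phi(A)=\partial_1\pi_1(A,A)-(\rho+\delta)\tilde\gamma'(\delta A).$$
For small $\varepsilon$ this function is decreasing on $I$. Hattori and Tanaka's equations for the memoryless closed-loop steady state $A^{**}$ and the open-loop steady state $A^*$ can be written as
$$\Phi(A^{**})=0,\qquad \Phi(A^*)=q_i\frac{\partial p}{\partial q_j}\frac{\partial q_j}{\partial A_i}.$$
The last expression is negative in case (a). This gives their ranking $A^{**}<A^*$.

Differentiating (1) at a feedback steady state gives instead
$$\partial_i\pi_i-(\rho+\delta)\tilde\gamma'(\delta A_i)+\partial_jV_i\,\partial_ib_j=0. \tag{14}$$
The last term is the value of the rival's advertising response, and it is missing from the derivation of their Proposition 2. Its role in a given equilibrium is familiar from Jun and Vives (2004). Proposition 1 allows us to compute it from demand and costs.

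**Proposition 3.** *Under Assumption 1 and in case (a), each coordinate $A^f$ of the steady state of a solution in Proposition 1 satisfies*
$$A^f-A^{**}=\frac{\partial_2g\;\partial_1\partial_2g}{(\tilde\gamma'')^2\,\mu(\rho+\mu)^2(\rho+2\mu)}\,\varepsilon^2+O(\varepsilon^3).$$
*The derivatives of $g$ are taken at $(A^0,A^0)$, and $\tilde\gamma''$ at $\delta A^0$. Hence $A^f<A^{**}<A^*$ for small $\varepsilon$.*

*Proof.* The steady state is within $O(\varepsilon)$ of $(A^0,A^0)$ and within $O(\varepsilon^3)$ of the diagonal. By (4), at this point
$$\partial_jV_i=\frac{\varepsilon\,\partial_2g}{\rho+\mu}+O(\varepsilon^2),\qquad \partial_ib_j=\frac{\varepsilon\,\partial_1\partial_2g}{\tilde\gamma''(\rho+2\mu)}+O(\varepsilon^2).$$
The saddle in Section 3 has eigenvalues $-\mu$ and $\rho+\mu$. Computing its determinant gives
$$\Phi'=-\tilde\gamma''\mu(\rho+\mu)+O(\varepsilon)$$
within $O(\varepsilon)$ of $A^0$. Subtracting $\Phi(A^{**})=0$ from (14) yields the formula. In case (a) we have $\partial_2g<0<\partial_1\partial_2g$. ∎

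## 7 Concluding Remark

Under Assumptions 1 and 2 and weak interaction, the advertising duopoly has smooth feedback solutions for general demand and cost functions. Their steady state is not determined, even when strategies are required to be smooth, defined on the whole state space, and globally stable.

The disc of steady states obtained here is small, and we have not described all feedback solutions. In particular, Proposition 3 concerns only the solutions we construct. The proofs use two firms. They also give no result when the stocks are strategic substitutes, because the last integral in (10) then has the wrong sign.

## Appendix: Derivation of the functions in Lemma 3

Put $\zeta=x/\varepsilon$. In these variables Taylor's formula gives
$$L\sim T-G_0-\sum_{l\ge1}\varepsilon^lG_l .$$
Each $G_l$ is a first order operator with polynomial coefficients of degree at most $l$. By (5) and symmetry, $G_0Y=m_0(\partial_2Y_2,\partial_1Y_1)$ with $m_0\ne0$.

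Fix a closed cone with nonempty interior in $\{\xi_1>0>\xi_2\}\cup\{0\}$. For $l\ge0$, let $\mathcal S_l$ consist of the smooth $Y:\mathbb R^2\to\mathbb C^2$ whose Fourier transform is supported in this cone and whose seminorms
$$\sup_\zeta\,(1+|\zeta|)^{|\alpha|-l}\,|\partial^\alpha Y(\zeta)|$$
are all finite. Such a Fourier transform is smooth and rapidly decreasing away from $0$.

In polar coordinates $\xi=t\theta$, the Fourier transform of $T-G_0$ is
$$\rho-2\mu-\mu t\,\partial_t-t\,\mathrm i m_0\begin{pmatrix}0&\theta_2\\ \theta_1&0\end{pmatrix}. \tag{15}$$
The coefficient $\mathrm i m_0\left(\begin{smallmatrix}0&\theta_2\\ \theta_1&0\end{smallmatrix}\right)$ has real eigenvalues $\pm\lambda$, where $\lambda=|m_0|\sqrt{-\theta_1\theta_2}$ is bounded away from zero on the cone.

*The operator $T-G_0$ maps $\mathcal S_l$ onto itself.* Let $f\in\mathcal S_l$. Diagonalize (15) and solve on $t\ge1$ by variation of constants. Integrate from $1$ for the eigenvalue $\lambda$, and from $\infty$ for $-\lambda$. The solution and all its derivatives decrease rapidly. Cut it off near $t=1$. This reduces the problem to an $f\in\mathcal S_l$ with compactly supported Fourier transform.

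On such functions $G_0$ is convolution with a fixed Schwartz kernel, so it multiplies each seminorm by at most a constant. By (3), $(T+n\mu)^{-1}$ multiplies each seminorm by at most $(\rho+n\mu)^{-1}$. Thus
$$Y=\sum_{n\ge0}T^{-1}(T+\mu)^{-1}\cdots(T+n\mu)^{-1}G_0^nf$$
converges in $\mathcal S_l$ and solves $(T-G_0)Y=f$.

*A homogeneous solution.* Take a nonzero smooth $\chi_0(\theta)\ge0$ supported in the directions of the cone, and let
$$\hat Y_0=t^{\rho/\mu-2}e^{-\lambda t/\mu}\chi_0(\theta)\,\big(1,\ \mathrm i m_0\theta_1/\lambda\big).$$
This function is integrable and is annihilated by (15). There is no contribution at the origin, because $t^2\hat Y_0\to0$. A dyadic decomposition in $t$ shows that $Y_0\in\mathcal S_0$.

By Fourier inversion, the first coordinate of $\ell_0Y_0$ is purely imaginary and the second is real, and neither is zero. Hence the real and imaginary parts of $\ell_0Y_0$ form a basis of $\mathbb R^2$.

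*Corrections.* Choose $Y_l\in\mathcal S_l$ successively so that
$$(T-G_0)Y_l=\sum_{n=1}^lG_nY_{l-n},$$
and put
$$y(x)=\sum_{l=0}^{s+2}\varepsilon^{l+1}Y_l(x/\varepsilon).$$
Then $\ell_0y=\ell_0Y_0+O(\varepsilon)$ and $\|y\|_{C^{s+1}(\Omega')}=O(\varepsilon^{-s})$.

In $Ly$ only Taylor remainders survive. The $l$th of these is $\varepsilon^{l+1}(\nabla Y_l)(x/\varepsilon)$ times a coefficient vanishing to order $s+3-l$ at $(x,\varepsilon)=0$. The $x$-derivatives of order $n$ of these two factors are, respectively,
$$O\big(\varepsilon^2(|x|+\varepsilon)^{l-1-n}\big)\qquad\text{and}\qquad O\big((|x|+\varepsilon)^{s+3-l-n}\big).$$
Leibniz's rule gives $\|Ly\|_{C^{s+2}(\Omega')}=O(\varepsilon^2)$.

Now set
$$\tilde y=y-(T^{-1}+\varepsilon T^{-1}GT^{-1})Ly .$$
The change is $O(\varepsilon^2)$ in $C^{s+1}$, and
$$L\tilde y=\varepsilon^2(GT^{-1})^2Ly=O(\varepsilon^4)\quad\text{in }C^s .$$
Multiply $\tilde y$ by the cutoff $\chi$. Linear combinations of its real and imaginary parts, with bounded coefficients, give $y^1$ and $y^2$. ∎
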